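\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\PP}{\mathbb P}
\newcommand{\cost}{\mathsf c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates for Transported Distributional and Quantile Treatment Effects:\\
Transport and Validation Errors Compound}
\author{Claude}
\date{Autonomous unpublished manuscript}

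\begin{document}
\maketitle

\begin{abstract}
We determine the minimax exponent for transported counterfactual distributions and quantile treatment effects when the primary outcome is validated on a subsample that depends on post-treatment surrogates. The problem has two adjustment layers, transport and validation, and its doubly robust remainder is a sum with one product per layer. This suggests that the harder layer sets the rate. We show that it need not. With H\"older nuisance functions and smooth unknown design densities, the exponent is the minimum of five explicit numbers. Two of them describe third-order regimes, in which the risk is polynomially larger than the rate of either layer alone. We also treat any number $T$ of layers, which covers repeated surrogates with dropout and the longitudinal g-formula. If all weights are $\alpha$-smooth, all regressions are $\beta$-smooth, and the history at layer $t$ has dimension $d_t$, the exponent is
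\[
\min_{0\le m\le T}\ \frac{(m+1)(\alpha+\beta)}{2(\alpha+\beta)+\sum_{i=1}^m(1-\alpha/\beta)_+^{\,i-1}\,d_{T-m+i}} .
\]
The term $m=0$ is the parametric exponent, $m=1$ is the exponent of Robins and coauthors, and the terms $m\ge2$ are new. A closed-form weighted empirical distribution function attains the rate up to logarithmic factors, at all thresholds and quantile levels at once. The lower bound holds in a randomized trial with known design densities.
\end{abstract}

\section{Introduction}

A long study seldom records the final outcome of every participant, and it seldom enrolls the population for which its conclusions are wanted. The analyst then adjusts twice. Validated units must represent the whole study, given their covariates and surrogates. The study must in turn represent the target population, given covariates.

\citet{Wang2026} developed the efficiency theory of this problem. The data are
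\[
O=(R,X,R(A,S,M,MY)),
\]
where $R$ marks the source study, $A$ is treatment, $S$ is a surrogate, and $M$ marks validation of $Y$. The estimands are $\psi_a(y)=P(Y^a\le y\mid R=0)$, its quantiles $q_a(\tau)$, and the quantile treatment effect (QTE) $\Delta(\tau)=q_1(\tau)-q_0(\tau)$. Wang's exact drift identity writes the bias of the one-step estimator as two products. The first pairs the transport weight $\omega$ with the regression $g_a$ on $X$. The second pairs the validation probability $\rho_a$ with the regression $m_a$ on $(X,S)$. Efficient inference follows when both products are $o_p(n^{-1/2})$.

How well can the effect be estimated when this fails? The identity suggests an answer. A single adjustment in dimension $d$, with an $\alpha$-smooth weight and a $\beta$-smooth regression, has minimax exponent
\begin{equation}\label{eq:one}
\min\Big\{\frac12,\ \frac{2(\alpha+\beta)}{2(\alpha+\beta)+d}\Big\}
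\end{equation}
when the design density is smooth enough \citep{Robins2009,Robins2017}. Since the two biases add, one expects the smaller of two such exponents. This expectation is wrong. Take ten covariates, two surrogates, Lipschitz regressions, and weights that are only bounded. Formula \eqref{eq:one} gives $n^{-1/6}$ for transport and $n^{-1/7}$ for validation. The minimax exponent for the QTE is $1/8$.

We make three contributions. First, we find the minimax exponent of the two-layer model for all values of its four smoothness indices. Second, we find it for any number of layers when smoothness does not increase along follow-up. In particular, we obtain a closed formula when the weights share one index and the regressions share another. Interactions of every order occur, and they can nearly halve the exponent. Third, we identify the mechanism. Perturbations of successive layers can be linked so that no group of observations reveals the sign of the effect unless it contains a member from each stage of the sampling process involved.

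The matching estimator, in Definition \ref{def:estimator}, is a weighted empirical distribution function of the validated outcomes. Its weights do not depend on the threshold $y$. They are obtained by passing the target sample through the layers at several resolutions and discarding each sequence of resolutions as soon as its contribution is known to be negligible.

Section \ref{sec:related} discusses earlier work. Section \ref{sec:setup} describes the data and the estimands. Section \ref{sec:theory} states the exponent, its closed forms, the estimator, and the lower bound. Section \ref{sec:discussion} sets out the limits of the results. All proofs are in the Appendix.

\section{Related Literature}\label{sec:related}

\paragraph{Surrogates and transport.}
\citet{KallusMao2025} derive efficiency bounds for average effects when surrogates supplement a limited sample of primary outcomes. \citet{Wang2026} adds a target population and treats distributions and quantiles. We take the observed-data model and its identification from the latter paper. Both papers work under product-rate conditions, and neither gives a minimax rate when those conditions fail.

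\paragraph{Minimax theory for one adjustment.}
The closest results are the lower bound of \citet{Robins2009} and the higher-order influence function estimators of \citet{Robins2008,Robins2017}, which together give \eqref{eq:one}. They place a smoothness assumption on the covariate density among complete cases, and we do the same at each layer. Theirs is the one-layer case of our problem, and there they need less design smoothness and lose no logarithm. \citet{LiuMukherjeeNeweyRobins2017} and \citet{NeweyRobins2018} study root-$n$ estimation under weak conditions. Rough design densities can change the rates in related one-layer problems \citep{AronowLopatto2026,HouLi2026}. The slowdown found here has a different source, since it occurs with known uniform designs.

\paragraph{Nested regression functionals.}
Our functional has the form of the g-formula \citep{Robins1986,BangRobins2005}. Sequentially doubly robust estimators have remainders that add over layers \citep{Luedtke2017,RotnitzkyRobinsBabino2017,Chernozhukov2022,BradicJiZhang2024}. \citet{Robins2008} also construct higher-order estimators for monotone missing data. We know of no earlier lower bound for the g-formula that exceeds the one-layer bounds, and of no earlier determination of its exponent in the present model.

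\paragraph{Polynomial functionals.}
The theory of quadratic and smooth integral functionals goes back to \citet{BickelRitov1988} and \citet{BirgeMassart1995}. Integrals of cubes and higher powers of a density have the same rate as the integral of its square \citep{KerkyacharianPicard1996,Tchetgen2008}. Thus polynomial degree alone does not produce a new rate. Here the new rates come from the smoothness constraints on the intermediate regressions, which are partial integrals of the polynomial.

\paragraph{Techniques.}
Truncating a multiscale expansion along a hyperbolic cross is an idea of \citet{KerkyacharianPicard1996} and \citet{Robins2008}. Fitting each factor on its own fold follows \citet{NeweyRobins2018}, and our inverse-density step is a Neumann series of the kind used by \citet{LiuMukherjeeNeweyRobins2017}. The lower bound builds on the random-sign priors of \citet{Robins2009}. Bounding information through connected components is close in spirit to information percolation \citep{PolyanskiyWu2020}. The new ingredients are the linked priors and a variance recursion that leads to the same optimization problem.

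\section{Notation, Observed Data, and Estimands}\label{sec:setup}

We observe $n$ independent copies of $O$. Write $\pi_0=P(R=0)$ and $\pi_1=1-\pi_0$. The pairing $\ip{\cdot}{\cdot}$ and the norm $\|\cdot\|_2$ refer to Lebesgue measure on a unit cube. The pairing also denotes integration against a signed measure.

For $\lambda>0$, the H\"older ball $\cH^\lambda(L)$ contains the functions whose derivatives up to order $\lceil\lambda\rceil-1$ are bounded by $L$, with those of top order H\"older continuous of exponent $\lambda+1-\lceil\lambda\rceil$ and constant $L$. The ball $\cH^0(L)$ contains all measurable functions bounded by $L$. The constants $c,C>0$ may change between occurrences and never depend on $n$ or $P$.

\begin{definition}[Observed data with $T$ layers]\label{def:data}
Fix integers $0=d_0<d_1<\dots<d_T$. Put $S_1=X$, and let $S_2,\dots,S_T$ be successive surrogate measurements. The history $H_t=(S_1,\dots,S_t)$ lies in $[0,1]^{d_t}$, and $Y\in[0,1]$. A target unit has $R=0$ and reveals only $X$. A source unit has $R=1$ and reveals $X$, $A\in\{0,1\}$, and follow-up indicators $1=M_1\ge M_2\ge\dots\ge M_T$. It reveals $S_t$ when $M_{t-1}=1$, and $Y$ when $M_T=1$.
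\end{definition}

The model of \citet{Wang2026} is $T=2$, with $S=S_2$ and $M=M_2$. Layer $1$ is transport, and each later layer is a validation step. We write $S_{T+1}=Y$ and $H_{T+1}=(H_T,Y)$ when convenient.

\begin{definition}[Nuisance functions]\label{def:nuisance}
Fix an arm $a$, which is suppressed in the notation. Let $D_0=\ind(R=0)$ and $D_t=\ind(R=1,A=a,M_t=1)$ for $1\le t\le T$.
\begin{enumerate}[label=(\roman*)]
\item The \emph{design density} $\mu_t$ is given by $P(D_t=1,H_t\in dh)=\mu_t(h)\,dh$. In particular $\mu_0=\pi_0$.
\item The \emph{weights} are $\omega=dP_{X\mid R=0}/dP_{X\mid R=1}$ and $\rho_t(h)=P(M_t=1\mid D_{t-1}=1,H_t=h)$ for $2\le t\le T$.
\item For $1\le t\le T+1$, the \emph{transition density} $p_t(h_t)$ is the density of $S_t$ given $D_{t-1}=1$ and $H_{t-1}=h_{t-1}$.
\item The \emph{regressions} are $g_T(y,h)=P(Y\le y\mid D_T=1,H_T=h)$ and
\[
g_{t-1}(y,h_{t-1})=\int g_t(y,h_t)\,p_t(h_t)\,ds_t,\qquad t=T,\dots,1 .
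\]
\end{enumerate}
\end{definition}

For $T=2$, the regressions $g_1$ and $g_2$ are Wang's $g_a$ and $m_a$.

\begin{definition}[Estimands]\label{def:estimands}
Let $\psi_a(y)=g_0(y)$, computed in arm $a$. Let $q_a(\tau)=\inf\{y:\psi_a(y)\ge\tau\}$ and $\Delta(\tau)=q_1(\tau)-q_0(\tau)$.
\end{definition}

Under exchangeability, transportability, and missingness at random at each validation step, $\psi_a(y)=P(Y^a\le y\mid R=0)$. This is Proposition 4.1 of \citet{Wang2026} for $T=2$, and it follows by iterated conditioning in general. Our results concern the observed-data functional and make no further use of these causal conditions.

\section{Theory: Minimax Exponent, Estimation, and Lower Bounds}\label{sec:theory}

We first specify the model. We then define the exponent through finitely many linear programs and solve them in the two main cases. The last two subsections give the upper and lower bounds.

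\subsection{Model Assumptions}

Fix $0<\epsilon\le2^{-T-1}$, $L\ge2$, and indices $\alpha_t\ge0$ and $\beta_t>0$ for $1\le t\le T$. Fix also a design index $\gamma>0$. The model $\cP$ consists of the laws that satisfy the next two assumptions in both arms.

\begin{assumption}[Positivity and boundedness]\label{ass:pos}
We have $\pi_0,\pi_1\ge\epsilon$ and $\rho_t\ge\epsilon$. The functions $\mu_1,\dots,\mu_T$ and the outcome density $p_{T+1}$ take values in $[\epsilon,1/\epsilon]$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
We have $\omega\in\cH^{\alpha_1}(L)$ and $\rho_t\in\cH^{\alpha_t}(L)$ for $t\ge2$. For $1\le t\le T$, we have $\mu_t\in\cH^\gamma(L)$ and $g_t(y,\cdot)\in\cH^{\beta_t}(L)$ for every $y$.
\end{assumption}

All of these functions are unknown. The choice $\alpha_t=0$ places no smoothness on the weight of layer $t$. One further condition concerns the indices alone.

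\begin{assumption}[Ordering, needed only for $T\ge3$]\label{ass:order}
$\alpha_2\ge\dots\ge\alpha_T$ and $\beta_1\ge\dots\ge\beta_{T-1}$.
\end{assumption}

Assumption \ref{ass:order} is vacuous for $T\le2$. It holds for every $T$ when the indices are common to all layers.

\subsection{The Minimax Exponent}

\begin{definition}[Chains]\label{def:chain}
Put $\alpha_{T+1}=0$ and $u_0=0$. A \emph{chain} consists of an endpoint $\ell\in\{1,\dots,T+1\}$, a set $I\subset\{1,\dots,\ell-1\}$ of \emph{active} layers, and numbers $u_t,v_t\ge0$ for $1\le t<\ell$, such that
\[
u_{t-1}\le u_t\vee v_t\quad\text{for all }t<\ell,\qquad v_t=0\quad\text{for }t\notin I .
\]
Write $\kappa_t=u_t\wedge v_t$. The \emph{cost} of the chain is the largest of the numbers
\[
\cost_t=\sum_{i\le t}\alpha_iv_i+\beta_tu_t\quad(t<\ell),\qquad
\cost_\ell=\sum_{i<\ell}\alpha_iv_i+\alpha_\ell u_{\ell-1}.
\]
Its \emph{excess} is $\sum_{t\in I}(d_t\kappa_t-1)$. It is \emph{sparse} if $d_t\kappa_t>1$ for all $t\in I$.
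\end{definition}

A chain describes a perturbation in which the regression at layer $t$ oscillates at frequency $n^{u_t}$ and the weight at frequency $n^{v_t}$. Since $g_{t-1}$ is an integral of $g_tp_t$, one of those two factors must oscillate at least as fast as $g_{t-1}$. Smoothness allows such a perturbation to move the estimand by $n^{-\text{cost}}$. Each active layer multiplies the relevant variance by $n^{d_t\kappa_t}/n$. Balancing the two effects gives the exponent.

\begin{definition}[Exponent]\label{def:r}
For $I\subset\{1,\dots,T\}$, let $\Omega_I$ be the maximum of $\sum_{t\in I}d_t\kappa_t$ over chains with active set $I$ and cost at most one. Define
\[
r=\min_{I}\frac{1+|I|}{2+\Omega_I}.
\]
\end{definition}

Once $\ell$ and the order of each pair $u_t,v_t$ are fixed, the maximization is a linear program. Its objective is bounded because $\kappa_t\le1/\beta_t$, so the maximum exists. Since $\Omega_\emptyset=0$, we have $0<r\le1/2$. Chains can be rescaled, so for $x>0$,
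\begin{equation}\label{eq:char}
x\le r\quad\Longleftrightarrow\quad\text{every chain of cost at most $x$ has excess at most $1-2x$.}
\end{equation}
Moreover, some chain of cost at most $r$ has excess exactly $1-2r$.

\begin{theorem}[Minimax rate]\label{thm:main}
Suppose that Assumption \ref{ass:order} holds and $\gamma\ge\max\{rd_T,\alpha_1,\dots,\alpha_T\}$. Let $\theta$ be $\psi_a(y)$, $q_a(\tau)$, or $\Delta(\tau)$, for fixed $y,\tau\in(0,1)$. For all large $n$,
\[
c\,n^{-r}\ \le\ \inf_{\widehat\theta}\sup_{P\in\cP}E_P|\widehat\theta-\theta(P)|\ \le\ C\,n^{-r}(\log n)^{3T}.
\]
The upper bound also holds for the supremum of the error over $y$ or over $\tau$. The lower bound also holds when treatment is randomized and all design densities are known constants.
\end{theorem}

Because $r\le1/2$, the condition on $\gamma$ is met whenever $\gamma$ is at least $d_T/2$ and at least as large as every $\alpha_t$.

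\subsection{Closed Forms}

\begin{corollary}[Transport with one validation step]\label{cor:two}
Let $T=2$, with arbitrary indices. Put $b=\beta_1\vee(\alpha_2\wedge\beta_2)$ and
\[
\lambda_1=\alpha_1+b,\qquad \lambda_2=\alpha_2+\beta_2,\qquad \lambda_*=\alpha_1+(b\vee\lambda_2),\qquad
\vartheta=\min\Big\{\frac b{\lambda_2},\ \frac{b-(\alpha_2\wedge\beta_2)}{\alpha_2\vee\beta_2}\Big\}.
\]
Then
\[
r=\min\Big\{\frac12,\ \ \frac{2\lambda_1}{2\lambda_1+d_1},\ \ \frac{2\lambda_2}{2\lambda_2+d_2},\ \
\frac{3\lambda_1}{2\lambda_1+d_1+\vartheta d_2},\ \ \frac{3\lambda_*}{2\lambda_*+d_1+d_2}\Big\}.
\]
\end{corollary}

The index $b$ appears because $g_1$ inherits smoothness $\alpha_2\wedge\beta_2$ from the next layer. The first three terms are those suggested by the drift identity. The last two involve both layers.

\begin{corollary}[Common indices and any number of layers]\label{cor:common}
Let $\alpha_t=\alpha$ and $\beta_t=\beta$ for all $t$. With the convention $0^0=1$,
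\begin{equation}\label{eq:common}
r=\min_{0\le m\le T}\ \frac{(m+1)(\alpha+\beta)}{2(\alpha+\beta)+\sum_{i=1}^m(1-\alpha/\beta)_+^{\,i-1}\,d_{T-m+i}} .
\end{equation}
\end{corollary}

If $\alpha\ge\beta$, the minimum is at $m\le1$ and the last layer determines the rate. For $T=2$, the third-order term is strictly smallest exactly when
\[
2(\alpha+\beta)+(1+2\alpha/\beta)\,d_2<2d_1 .
\]
Compounding therefore arises with many baseline covariates, few surrogates, and weights that are rougher than the regressions.

Every order occurs. Take $\alpha=0$ and $d_t=d+t$, and let $d$ grow. The term indexed by $m\ge1$ is asymptotic to $(1+1/m)\beta/d$, so the minimum is eventually at $m=T$. The minimizer is strict and persists for small $\alpha>0$. For large $T$ the exponent is then about half of the one-layer value.

\begin{corollary}[Longitudinal g-formula]\label{cor:g}
Consider one population, without $R$ and $A$, in which $P(M_1=1\mid X)=\rho_1(X)\ge\epsilon$. Put $D_0=1$ and $D_t=M_t$, and let $\rho_1$ replace $\omega$ in Assumption \ref{ass:smooth}. The conclusions of Theorem \ref{thm:main} hold for the distribution function $g_0$, its quantiles, and its mean.
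\end{corollary}

When $M_t$ indicates adherence to a fixed treatment regime through time $t$, the function $g_0$ is the g-formula for that regime. The assumptions then concern the nuisance functions of that regime only.

\subsection{Closed-Form Multiscale Estimation}

Fix a polynomial degree larger than all the smoothness indices. On each cube $[0,1]^{d_t}$, let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of at most that degree, in each coordinate, on every dyadic cube of side $2^{-j}$. Put $\Pi_{-1}=0$ and $\Lambda_j=\Pi_j-\Pi_{j-1}$. These operators have kernels, so they also act on finite signed measures. A function of $h_{t-1}$ is regarded as a function of $h_t$ when needed.

\begin{definition}[Truncated weight]\label{def:weight}
Let $J=\lceil(1+1/\min_t\beta_t)\log_2n\rceil$. Let $\cK_t$ be the set of sequences $k=(u_1,v_1,\dots,u_t,v_t)\in\{0,\dots,J\}^{2t}$ such that
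\begin{equation}\label{eq:keep}
\sum_{i\le j}\alpha_iv_i+\beta_ju_j\le r\log_2n\qquad\text{for every }j\le t .
\end{equation}
The set $\cK_0$ contains only the empty sequence. Given functions or signed measures $x=(x_1,\dots,x_T)$, with $x_t$ on $[0,1]^{d_t}$, define
\[
W_\emptyset[x]=1,\qquad W_{(k,u,v)}[x]=\Lambda_u\big(W_k[x]\,\Lambda_vx_t\big)\quad(k\in\cK_{t-1}),\qquad
W[x]=\sum_{k\in\cK_T}W_k[x].
\]
\end{definition}

Without truncation, $W[p]$ would be the product $p_1\cdots p_T$, whose integral against $g_T(y,\cdot)$ is $\psi_a(y)$. Imposing \eqref{eq:keep} on every prefix is what exploits the smoothness of the intermediate regressions.

\begin{definition}[CDF and quantile estimators]\label{def:estimator}
Let $\nu=\lceil2\epsilon^{-2}\log n\rceil$. Form $(T+1)(\nu+1)$ disjoint folds of size $N=\lfloor n/\{(T+1)(\nu+1)\}\rfloor$. Denote their empirical means by $\PP_{t,l}$, for $0\le t\le T$ and $0\le l\le\nu$. Let $j_0$ be the largest integer with $2^{d_Tj_0}\le N/\log n$. In each arm, proceed as follows.
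\begin{enumerate}[label=(\roman*)]
\item For $0\le t\le T$, start from $b_t^{(0)}=0$, and for $l=1,\dots,\nu$ set
\[
\widehat\mu_t^{(l)}(h)=\PP_{t,l}\{D_t\Pi_{j_0}(h,H_t)\},\qquad
b_t^{(l)}=b_t^{(l-1)}+\frac\epsilon2\big(1-\widehat\mu_t^{(l)}b_t^{(l-1)}\big).
\]
For $t=0$ the kernel equals one. The estimate of $1/\mu_t$ is $\widehat b_t=b_t^{(\nu)}$.
\item For $1\le t\le T$, define the signed measure $\widehat p_t$ by
\[
\ip{\widehat p_t}{\varphi}=\PP_{t-1,0}\{D_{t-1}\widehat b_{t-1}(H_{t-1})\varphi(H_t)\}.
\]
\item With $\widehat W=W[\widehat p\,]$, set
\[
\widehat\psi_a(y)=\PP_{T,0}\{D_T\,\widehat b_T(H_T)\,\widehat W(H_T)\,\ind(Y\le y)\}.
\]
\end{enumerate}
Let $\widehat q_a(\tau)=\inf\{y\in[0,1]:\widehat\psi_a(y)\ge\tau\}$, with $\inf\emptyset=1$, and let $\widehat\Delta=\widehat q_1-\widehat q_0$.
\end{definition}

\begin{theorem}[Uniform upper bound]\label{thm:upper}
If $\gamma\ge\max\{rd_T,\alpha_1,\dots,\alpha_T\}$, then for all large $n$,
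\[
\sup_{P\in\cP}E_P\Big[\sup_{y\in[0,1]}|\widehat\psi_a(y)-\psi_a(y)|+\sup_{\tau\in(0,1)}|\widehat q_a(\tau)-q_a(\tau)|\Big]\le Cn^{-r}(\log n)^{3T}.
\]
\end{theorem}

Theorem \ref{thm:upper} needs neither Assumption \ref{ass:order} nor a monotone correction of $\widehat\psi_a$. In the simplest compounding case, the logarithms can be removed.

\begin{proposition}[A case with no logarithmic factor]\label{prop:nolog}
Suppose that $\alpha_t=0$ and $\beta_t=\beta$ for all $t$, and that $\mu_0,\dots,\mu_T$ are known. Then some estimator satisfies the bound of Theorem \ref{thm:upper} with right-hand side $Cn^{-r}$.
\end{proposition}

\subsection{Lower Bounds from Linked Perturbations}

\begin{theorem}[Every sparse chain gives a lower bound]\label{thm:lower}
Suppose that some sparse chain has cost at most $x$ and excess at least $1-2x$. For each $\theta$ in Theorem \ref{thm:main} and all large $n$,
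\[
\inf_{\widehat\theta}\sup_P E_P|\widehat\theta-\theta(P)|\ge cn^{-x},
\]
where the supremum is over the laws in $\cP$ with $\mu_t\equiv2^{-t-1}$ for $0\le t\le T$ in both arms.
\end{theorem}

The construction is easiest to see for $T=2$ and $\alpha_1=\alpha_2=0$. Let $\zeta_1(x)$ and $\zeta_2(x,s)$ be random sign patterns on $k_1$ and $k_2$ cells, with $k_1,k_2\gg n$. The target density is perturbed by $\zeta_1$. The density of unvalidated source units is perturbed by $\zeta_1\zeta_2$. The outcome regression of validated units is perturbed by $\pm\eta\zeta_2$.

The three patterns multiply to $\pm\eta$, which is the shift in the estimand. Yet any two of the three groups have the same joint law under either sign. The simplest evidence about the sign is a triple: an unvalidated unit that shares a $\zeta_1$-cell with a target unit and a $\zeta_2$-cell with a validated unit. There are about $n^3/(k_1k_2)$ such triples, and each carries information of order $\eta^2$. Smoothness permits $k_t\asymp\eta^{-d_t/\beta_t}$, which gives the exponent $3/(2+d_1/\beta_1+d_2/\beta_2)$.

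\begin{lemma}[Reduction to sparse chains]\label{lem:sparse}
Under Assumption \ref{ass:order}, every chain can be replaced by a sparse chain with no larger cost and no smaller excess.
\end{lemma}

By Lemma \ref{lem:sparse} and the sentence after \eqref{eq:char}, Theorem \ref{thm:lower} applies with $x=r$. Together with Theorem \ref{thm:upper}, this proves Theorem \ref{thm:main}.

\section{Discussion and Scope}\label{sec:discussion}

An additive doubly robust remainder does not imply that the layers of a nested problem can be assessed separately. When several layers are rough, their variance inflation factors multiply, and the lower bound shows that no estimator avoids this. Corollary \ref{cor:two} gives the resulting exponent for transported distributions and quantiles at all smoothness levels of the weights and regressions.

The results have four limits. First, the bounds differ by a power of $\log n$, except in Proposition \ref{prop:nolog}. Second, for $T\ge3$ without Assumption \ref{ass:order}, Theorems \ref{thm:upper} and \ref{thm:lower} both remain valid, but we have shown that they match only when an optimal chain is sparse. Third, the design densities of retained units are assumed smooth, and our condition on $\gamma$ is sufficient rather than sharp. Fourth, the estimator uses the smoothness indices and is built to establish a rate. We make no claim about its finite-sample performance or about confidence intervals.

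\appendix

\section{Proofs for the Exponent}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Suppose that $t\in I$ has $d_t\kappa_t\le1$. We remove $t$ from $I$ without raising the cost or lowering $\kappa_i$ at any other active layer. The excess then does not fall, and repeating the step proves the lemma.

If $u_t\ge u_{t-1}$, set $v_t=0$. Otherwise $t\ge2$ and $v_t\ge u_{t-1}$. If in addition $t=\max I$, end the chain at $\ell=t$. The new terminal cost is $\sum_{i<t}\alpha_iv_i+\alpha_tu_{t-1}\le\cost_t$.

In the remaining case, let $t'\le T$ be the next active layer. Replace $v_{t'}$ by $v_{t'}\vee v_t$, then set $v_t=0$, and set $u_i=u_{t-1}$ for $t\le i<t'$. The result is a chain, because the new $v_{t'}$ is at least $u_{t-1}$. For $t\le i<t'$, the new $\cost_i$ is at most $\cost_{t-1}$, since $\beta_i\le\beta_{t-1}$. For $i\ge t'$, the number $\cost_i$ does not rise, since $\alpha_{t'}\le\alpha_t$ gives $\alpha_{t'}(v_{t'}\vee v_t)\le\alpha_{t'}v_{t'}+\alpha_tv_t$.
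\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Write $\lambda_-=\alpha_2\wedge\beta_2$ and $\lambda_+=\alpha_2\vee\beta_2$. A chain with $1\in I$ has $\cost_2\ge\alpha_1v_1+\lambda_-u_1$, whether $\ell=2$ or $\ell=3$. Together with $\cost_1$, this shows that its cost is at least $\lambda_1\kappa_1$.

For $I=\{1\}$, equality is attained with $u_1=v_1$. Take $\ell=2$ if $\alpha_2\le\beta_2$, and take $\ell=3$ with $u_2=u_1$ otherwise. Hence $\Omega_{\{1\}}=d_1/\lambda_1$. Taking $u_1=0$ and $u_2=v_2$ similarly gives $\Omega_{\{2\}}=d_2/\lambda_2$.

For $I=\{1,2\}$, the larger of $u_2,v_2$ is at least $\kappa_1\vee\kappa_2$. It is cheapest to assign this value to the variable with the smaller coefficient. The least cost for given $(\kappa_1,\kappa_2)$ is therefore
\[
\max\big\{\lambda_1\kappa_1,\ \alpha_1\kappa_1+\lambda_+\kappa_2+\lambda_-(\kappa_1\vee\kappa_2)\big\}.
\]
The nonnegative pairs at which this is at most one form a polygon. Its vertices on the axes give values of $3/(2+d_1\kappa_1+d_2\kappa_2)$ larger than a one-layer term, so they do not affect $r$. Every other vertex is one of the feasible points $(1,\vartheta)/\lambda_1$ and $(1,1)/\lambda_*$. These give the last two terms.
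\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:common}]
Let $\lambda=\alpha+\beta$, $\vartheta=(1-\alpha/\beta)_+$, and $\bar d_m=\sum_{i=1}^m\vartheta^{i-1}d_{T-m+i}$. Let $r^*$ be the right side of \eqref{eq:common}. In this proof, $\kappa_{(i)}$ is the value of $\kappa$ at the $i$th active layer.

\emph{Step 1: $r\le r^*$.} Suppose that $\alpha\le\beta$ or $m\le1$. Take $\ell=T+1$, let $I$ be the last $m$ layers, and use zeros before them. At the $i$th active layer put $u=\kappa_{(i)}=\vartheta^{i-1}/\lambda$ and $v=\kappa_{(i-1)}$, where $\kappa_{(0)}=\kappa_{(1)}$. Then $\cost_t=1$ at every active layer, because $\alpha\kappa_{(i-1)}+\beta(\kappa_{(i)}-\kappa_{(i-1)})=0$ for $i\ge2$. Hence $\Omega_I\ge\bar d_m/\lambda$. If $\alpha>\beta$, the terms of \eqref{eq:common} with $m\ge2$ exceed the term $m=1$ and can be ignored.

\emph{Step 2: $r\ge r^*$.} Put $z=r^*/\lambda$. By the definition of $r^*$,
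\begin{equation}\label{eq:zm}
z\bar d_m-m\le1-2r^*\quad(0\le m\le T),\qquad\text{and in particular }zd_T<2 .
\end{equation}
By \eqref{eq:char} and Lemma \ref{lem:sparse}, it suffices to show that a sparse chain of cost at most $r^*$ has excess at most $1-2r^*$. Let it have $m$ active layers. The case $m=0$ is immediate. For $m\ge1$, the cost bound gives $\kappa_{(1)}\le z$, and sparsity gives $\kappa_{(1)}>1/d_T>z/2$. This settles $m=1$, so assume $m\ge2$.

Let $\Sigma_t=\sum_{i\le t}v_i+u_t$. The chain condition gives $\Sigma_t-\Sigma_{t-1}\ge\kappa_t$, and $\Sigma_t\ge2\kappa_{(1)}$ at the first active layer. So at the $i$th active layer,
\[
\Sigma_t\ge\kappa_{(1)}+\sum_{j\le i}\kappa_{(j)} .
\]

Suppose that $\alpha\ge\beta$. At the last active layer,
\[
\lambda z\ge\cost_t=\beta\Sigma_t+(\alpha-\beta)\sum_{i\le t}v_i\ge\beta\kappa_{(1)}+\alpha\sum_j\kappa_{(j)} .
\]
Thus $\sum_j\kappa_{(j)}\le3z/2$. The excess is at most $3zd_T/2-2\le zd_T-1$, and \eqref{eq:zm} applies.

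Suppose that $\alpha<\beta$. From $\cost_t=\alpha\Sigma_t+(\beta-\alpha)u_t$ we obtain
\begin{equation}\label{eq:relaxed}
\alpha\sum_{2\le j<i}\kappa_{(j)}+\beta\kappa_{(i)}\le r^*-2\alpha\kappa_{(1)}\qquad(i\ge2).
\end{equation}
Hold the first active layer and $\kappa_{(1)}$ fixed. Maximize the excess over all sets of later active layers and all nonnegative values obeying \eqref{eq:relaxed}. The maximum is attained at a vertex of one of finitely many polytopes. No coordinate of that vertex is zero, since deleting such a layer would preserve \eqref{eq:relaxed} and add one to the excess. All constraints in \eqref{eq:relaxed} are therefore tight, so $\kappa_{(i)}=\vartheta^{i-2}(r^*-2\alpha\kappa_{(1)})/\beta$ for $i\ge2$.

Let $m'\ge1$ be the number of active layers at this maximum. Since the $d_t$ increase, the excess is at most $\Phi(\kappa_{(1)})$, where
\[
\Phi(\kappa)=d_{T-m'+1}\,\kappa+\bar d_{m'-1}(r^*-2\alpha\kappa)/\beta-m' .
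\]
This function is affine, with $\Phi(z)=z\bar d_{m'}-m'$ and $\Phi(z/2)\le z\bar d_{m'-1}-(m'-1)$. Both values are at most $1-2r^*$ by \eqref{eq:zm}, and $\kappa_{(1)}\in[z/2,z]$.
\end{proof}

\section{Proofs for Estimation}

Fix an arm and take $n$ large. Note that $N\asymp n/\log n$ and $J\asymp\log n$.

The kernel of $\Pi_j$ is symmetric, is bounded by $C2^{d_tj}$, and vanishes unless its arguments lie in the same dyadic cube of side $2^{-j}$. Hence $\Pi_j$ and $\Lambda_j$ are uniformly bounded on $L_\infty$. Taylor's theorem gives, for $f\in\cH^\lambda(C)$ and any of our indices $\lambda$,
\begin{equation}\label{eq:approx}
\|f-\Pi_{j-1}f\|_\infty+\|\Lambda_jf\|_\infty\le C2^{-j\lambda}\qquad(j\ge0).
\end{equation}

For $2\le t\le T$ we have $p_t=\mu_t/(\rho_t\mu_{t-1})$. Also, $p_1$ is $\omega/\pi_1$ times the sum of the two arms' densities $\mu_1$. Since $\gamma\ge\alpha_t$, it follows that $p_t\in\cH^{\alpha_t}(C)$ for $1\le t\le T$.

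\begin{lemma}[Truncation bias]\label{lem:bias}
$\sup_y|\ip{W[p]}{g_T(y,\cdot)}-\psi_a(y)|\le CJ^{2T}n^{-r}$.
\end{lemma}

\begin{proof}
Suppress $y$ and write $W_k=W_k[p]$. Fix $k\in\cK_{t-1}$. By \eqref{eq:approx},
\[
\|W_k\|_\infty\le C2^{-\sum_{i<t}\alpha_iv_i}.
\]
The definition of $g_{t-1}$ gives $\ip{W_k}{g_{t-1}}=\ip{p_t}{W_kg_t}$.

The function $W_k$ is a bounded polynomial of fixed degree on each dyadic cube of side $2^{-u_{t-1}}$. On a dyadic cube of side $2^{-J}$, the product $W_kg_t$ therefore oscillates by at most $C(2^{u_{t-1}-J}+2^{-J(\beta_t\wedge1)})$. This is at most $C/n$, by \eqref{eq:keep} and the choice of $J$. Hence $\|W_kg_t-\Pi_J(W_kg_t)\|_\infty\le C/n$, and
\[
\ip{W_k}{g_{t-1}}=\sum_{v=0}^J\ip{W_k\Lambda_vp_t}{g_t}+O(1/n).
\]

For a given $v$, the values $u$ with $(k,u,v)\in\cK_t$ are $0,\dots,u^*-1$, where $u^*\le J$ is the first value that violates \eqref{eq:keep}. Thus
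\[
\Big|\ip{W_k\Lambda_vp_t}{g_t}-\sum_{u<u^*}\ip{W_{(k,u,v)}}{g_t}\Big|
=\big|\ip{W_k\Lambda_vp_t}{g_t-\Pi_{u^*-1}g_t}\big|
\le C2^{-\sum_{i<t}\alpha_iv_i-\alpha_tv-\beta_tu^*},
\]
which is at most $Cn^{-r}$. Sum over $v$, $k$ and $t$, starting from $\ip{W_\emptyset}{g_0}=\psi_a(y)$.
\end{proof}

Let $\bar\mu_t=\Pi_{j_0}\mu_t$ and $\widetilde p_t=p_t\mu_{t-1}/\bar\mu_{t-1}$. Since $\gamma\ge rd_T$ and $r\le1/2$, \eqref{eq:approx} gives
\begin{equation}\label{eq:design}
\max_t\|\mu_t/\bar\mu_t-1\|_\infty+\max_t\|\widetilde p_t-p_t\|_\infty\le C(\log^2n/n)^{\gamma/d_T}\le Cn^{-r}\log n .
\end{equation}

\begin{lemma}[Errors of the inputs]\label{lem:inputs}
For every $h$ and every bounded measurable $\varphi$,
\[
E\,\widehat b_t(h)^2\le C,\qquad
E\ip{\widehat b_t-1/\bar\mu_t}{\varphi}^2\le\frac{C\|\varphi\|_2^2}N,\qquad
E\ip{\widehat p_t-\widetilde p_t}{\varphi}^2\le\frac{C\|\varphi\|_2^2}N .
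\]
The objects $\widehat p_1,\dots,\widehat p_T,\widehat b_T$ are independent.
\end{lemma}

\begin{proof}
Independence holds because disjoint folds are used. Drop the index $t$ from $\mu$ and $b$. Each $\widehat\mu^{(l)}$ has mean $\bar\mu$ and pointwise variance at most $C/\log n$. Also, $\operatorname{Var}\ip{\widehat\mu^{(l)}}{\varphi}\le C\|\Pi_{j_0}\varphi\|_2^2/N\le C\|\varphi\|_2^2/N$.

For large $n$ we have $\epsilon/2\le\bar\mu\le2/\epsilon$. So $\varrho=1-\epsilon\bar\mu/2$ takes values in $[0,1-\epsilon^2/4]$. The error $e_l=b^{(l)}-1/\bar\mu$ satisfies
\[
e_l=\varrho\,e_{l-1}-\frac\epsilon2(\widehat\mu^{(l)}-\bar\mu)\,b^{(l-1)} .
\]
The last term has conditional mean zero given the earlier folds. Pointwise, therefore,
\[
Ee_l^2\le(1-\epsilon^2/4)^2Ee_{l-1}^2+\frac C{\log n}(1+Ee_{l-1}^2).
\]
Thus $E\,b^{(l)}(h)^2\le C$ for all $l$ and $h$. Unrolling the recursion and using Minkowski's inequality gives
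\[
\{E\ip{e_\nu}{\varphi}^2\}^{1/2}\le C(1-\epsilon^2/4)^\nu\|\varphi\|_2+C\sum_{l=1}^\nu(1-\epsilon^2/4)^{\nu-l}\frac{\|\varphi\|_2}{\sqrt N}.
\]
Since $(1-\epsilon^2/4)^\nu\le n^{-1/2}$, this is the second bound.

Given $\widehat b_{t-1}$, the variable $\ip{\widehat p_t}{\varphi}$ has mean $\ip{\widehat b_{t-1}\mu_{t-1}p_t}{\varphi}$ and variance at most $CN^{-1}\|\widehat b_{t-1}\varphi\|_2^2$. The first bound controls the variance. The second, applied to $\mu_{t-1}\int p_t\varphi\,ds_t$, controls the distance of the mean from $\ip{\widetilde p_t}{\varphi}$.
\end{proof}

The next lemma is the step at which chains enter the upper bound.

\begin{lemma}[Variance of one retained sequence]\label{lem:variance}
For $k\in\cK_T$, every $h$, and every bounded $\varphi$,
\begin{align*}
E\,W_k[\widehat p\,](h)^2&\le C(\log n)^Tn^{1-2r},\\
E\ip{W_k[\widehat p\,]-W_k[\widetilde p\,]}{\varphi}^2&\le C(\log n)^Tn^{-2r}\|\varphi\|_\infty^2 .
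\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: atoms.} Call a function on $[0,1]^{d_t}$ a \emph{$j$-atom} if it is bounded by $2^{d_tj}$ and supported on one dyadic cube of side $2^{-(j-1)_+}$. Dyadic cubes are nested or disjoint. The kernel bounds therefore give the following facts, each up to a constant multiple.
\begin{enumerate}[label=(\alph*)]
\item The function $\Lambda_j(h,\cdot)$ is a $j$-atom.
\item If $\varphi$ is a $j$-atom, then $\Lambda_u\varphi$ is a $(j\wedge u)$-atom.
\item A $j$-atom remains a $j$-atom after multiplication by a bounded function, and after integration over $s_t$.
\item If $\varphi$ is a $j$-atom, then $\Lambda_v(h,\cdot)\varphi$ is $2^{d_t(j\wedge v)}$ times a $(j\vee v)$-atom. It vanishes for all $h$ outside a set of measure $C2^{-d_t(j\wedge v)}$.
\end{enumerate}

\emph{Step 2: a recursion.} Write $k=(u_1,v_1,\dots,u_T,v_T)$. Let $\widehat W_t$ be the weight of its prefix of length $t$, evaluated at $\widehat p$. Define
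\[
\Theta_t(j)=\sup\{E\ip{\widehat W_t}{\varphi}^2:\ \varphi\text{ a deterministic $j$-atom}\},
\]
so that $\Theta_0\le1$. For a $j$-atom $\varphi$, put $\varphi'=\Lambda_{u_t}\varphi$ and $j'=j\wedge u_t$. Then
\[
\ip{\widehat W_t}{\varphi}=\ip{\widehat W_{t-1}}{\varphi'\Lambda_{v_t}\widetilde p_t}
+\ip{\widehat p_t-\widetilde p_t}{\Lambda_{v_t}(\widehat W_{t-1}\varphi')}.
\]
By (b) and (c), the first term has second moment at most $C\Theta_{t-1}(j')$. Condition on $\widehat W_{t-1}$ and apply Lemma \ref{lem:inputs} to the second term. Its second moment is at most
\[
\frac CN\int E\ip{\widehat W_{t-1}}{\Lambda_{v_t}(h,\cdot)\varphi'}^2\,dh .
\]
Using (c) and (d) in this integral yields
\begin{equation}\label{eq:recursion}
\Theta_t(j)\le C\Theta_{t-1}(j')+C\,\frac{2^{d_t(j'\wedge v_t)}}N\,\Theta_{t-1}(j'\vee v_t),\qquad j'=j\wedge u_t .
\end{equation}

\emph{Step 3: each term of the recursion is a chain.} Put $v_{T+1}=u_T$ and fix $\ell\in\{1,\dots,T+1\}$. Iterate \eqref{eq:recursion}, starting from $\Theta_{\ell-1}(v_\ell)$, and let $I$ record the layers at which the second term is chosen. This gives
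\[
\Theta_{\ell-1}(v_\ell)\le C\sum_{I\subset\{1,\dots,\ell-1\}}\ \prod_{t\in I}\frac{2^{d_t(u_t'\wedge v_t')}}N ,
\]
where, for each $I$,
\[
v_t'=v_t\ind(t\in I),\qquad u_{\ell-1}'=u_{\ell-1}\wedge v_\ell,\qquad u_{t-1}'=u_{t-1}\wedge(u_t'\vee v_t').
\]
After division by $\log_2n$, the numbers $u_t',v_t'$ form a chain with endpoint $\ell$ and active set $I$. We have $u'\le u$, $v'\le v$, and $u'_{\ell-1}\le v_\ell$. So \eqref{eq:keep} shows that its cost is at most $r$, and \eqref{eq:char} shows that its excess is at most $1-2r$. Since $n/N\le C\log n$,
\begin{equation}\label{eq:theta}
\Theta_{\ell-1}(v_\ell)\le C(\log n)^{\ell-1}n^{1-2r}.
\end{equation}

\emph{Step 4: conclusion.} As $\Lambda_{u_T}$ is a projection, $\widehat W_T(h)=\ip{\widehat W_T}{\Lambda_{u_T}(h,\cdot)}$. Fact (a) and \eqref{eq:theta} with $\ell=T+1$ give the first claim.

For the second, define $\varphi_T=\Lambda_{u_T}\varphi$ and $\varphi_{t-1}=\Lambda_{u_{t-1}}\int\varphi_t\Lambda_{v_t}\widetilde p_t\,ds_t$. These functions are deterministic and bounded by $C\|\varphi\|_\infty$. Replacing the inputs one at a time gives
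\[
\ip{W_k[\widehat p\,]-W_k[\widetilde p\,]}{\varphi}=\sum_{\ell=1}^T\ip{\widehat p_\ell-\widetilde p_\ell}{\Lambda_{v_\ell}(\widehat W_{\ell-1}\varphi_\ell)}.
\]
By Lemma \ref{lem:inputs}, (a) and (c), the $\ell$th term has second moment at most $CN^{-1}\Theta_{\ell-1}(v_\ell)\|\varphi\|_\infty^2$. Now apply \eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\eta_n=n^{-r}(\log n)^{3T}$ and $\widetilde W=W[\widetilde p\,]$. There are at most $CJ^{2T}$ sequences in $\cK_T$, and $2T+(T+1)/2\le3T$. Lemma \ref{lem:variance} and Minkowski's inequality give
\begin{equation}\label{eq:W}
N^{-1}E\|\widehat W\|_2^2\le C\eta_n^2,\qquad E\ip{\widehat W-\widetilde W}{\varphi}^2\le C\eta_n^2\|\varphi\|_\infty^2 .
\end{equation}

Condition on all folds except the one used by $\PP_{T,0}$. Then $\widehat\psi_a(y)$ is an average of $w\ind(Y\le y)$, where $w=D_T\widehat b_T\widehat W$. Its conditional mean is $\ip{\widehat W\widehat b_T\mu_T}{g_T(y,\cdot)}$. The class of these functions is of VC type with envelope $|w|$. By Theorem 2.14.1 of \citet{vdVW1996}, the expected supremum over $y$ of the deviation from the conditional mean is at most $C(Ew^2/N)^{1/2}$. This is at most $C\eta_n$, by Lemma \ref{lem:inputs} and \eqref{eq:W}.

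Next consider the linear functional
\[
\mathcal R(\varphi)=\ip{\widehat W\widehat b_T\mu_T-\widetilde W\mu_T/\bar\mu_T}{\varphi}
=\ip{\widehat b_T-1/\bar\mu_T}{\widehat W\mu_T\varphi}+\ip{\widehat W-\widetilde W}{\varphi\mu_T/\bar\mu_T}.
\]
Lemma \ref{lem:inputs} and \eqref{eq:W} give $E|\mathcal R(\varphi)|\le C\eta_n\|\varphi\|_\infty$. Since $g_T(y,\cdot)=\int_0^yp_{T+1}(\cdot,y')\,dy'$,
\[
E\sup_y|\mathcal R(g_T(y,\cdot))|\le\int_0^1E|\mathcal R(p_{T+1}(\cdot,y'))|\,dy'\le C\eta_n .
\]

Each $W_k$ is multilinear and bounded in the supremum norm. So \eqref{eq:design} gives
\[
\|\widetilde W\mu_T/\bar\mu_T-W[p]\|_\infty\le CJ^{2T}n^{-r}\log n\le C\eta_n .
\]
Adding these three bounds and Lemma \ref{lem:bias} proves the claim for $\widehat\psi_a$.

Finally, let $e=\|\widehat\psi_a-\psi_a\|_\infty$. The density of $\psi_a$ is at least $\epsilon$ on $[0,1]$. Thus $\widehat\psi_a(y)<\tau$ when $0\le y<q_a(\tau)-e/\epsilon$, and $\widehat\psi_a(y)\ge\tau$ when $q_a(\tau)+e/\epsilon\le y\le1$. Hence $|\widehat q_a(\tau)-q_a(\tau)|\le e/\epsilon$ for all $\tau$.
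\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nolog}]
Use $T+1$ folds of size $N\asymp n$, and take $\widehat b_t=1/\mu_t$. The last bound of Lemma \ref{lem:inputs} then holds with $\widetilde p_t=p_t$. Choose $j$ with $2^j\asymp n^{r/\beta}$. Starting from $\widehat W_0=W_0=1$, define
\[
\widehat W_t=\Pi_j(\widehat W_{t-1}\widehat p_t),\qquad W_t=\Pi_j(W_{t-1}p_t),
\]
and use $\widehat W=\widehat W_T$ in Definition \ref{def:estimator}(iii).

The $W_t$ are bounded. The bias added at layer $t$ has size $|\ip{W_{t-1}p_t}{g_t-\Pi_jg_t}|\le Cn^{-r}$. Summing the input bound over an orthonormal basis of the range of $\Pi_j$ gives
\[
E\|\widehat W_t\|_2^2\le C(1+2^{d_tj}/n)\,E\|\widehat W_{t-1}\|_2^2 .
\]
By \eqref{eq:common}, $\sum_{t\in I}(rd_t/\beta-1)\le1-2r$ for every $I$. Hence $E\|\widehat W_t\|_2^2\le Cn^{1-2r}$ for all $t$.

Replacing inputs one at a time writes $\ip{\widehat W_T-W_T}{\varphi}$ as $\sum_t\ip{\widehat p_t-p_t}{\widehat W_{t-1}\varphi_t}$, with deterministic $\varphi_t$ bounded by $C\|\varphi\|_\infty$. So \eqref{eq:W} holds with $\widetilde W=W_T$ and $\eta_n=n^{-r}$. The rest of the preceding proof applies with $\bar\mu_T=\mu_T$.
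\end{proof}

\section{Proofs for the Lower Bound}

The first lemma supplies sign patterns whose squares integrate to an exact constant. Without this property, integrating out a layer would create oscillations that violate the smoothness of the preceding regression.

\begin{lemma}[Staggered bumps]\label{lem:bumps}
For integers $d,K\ge1$ there are disjoint boxes $Q\subset[0,1]^d$ of volume at most $K^{-d}$, and smooth functions $B_Q$ vanishing off $Q$, with the following properties. Write $h=(z,w)$, where $w$ is the last coordinate. For every choice of signs $\xi_Q$, the function $\zeta=\sum_Q\xi_QB_Q$ satisfies $|\zeta|\le1$, and its derivatives of order $j$ are $O(K^j)$. For every $z$,
\[
\int B_Q(z,w)\,dw=0,\qquad\int\zeta(z,w)^2\,dw=c_d,
\]
where $c_d\in(0,1]$ does not depend on $K$ or on the signs.
\end{lemma}

\begin{proof}
Take a smooth $\phi_0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\phi_0(x-i)^2=1$. Take a nonzero smooth $\phi_1$ supported in $(0,1)$, with $|\phi_1|\le1$ and $\int\phi_1=0$.

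Cut the $w$-axis into $2^{d-1}K$ equal intervals. Assign $K$ of them to each parity class in $\{0,1\}^{d-1}$. For $i\in\{0,\dots,K\}^{d-1}$ and an interval $G$ assigned to the parity class of $i$, put
\[
Q=\{z:|Kz-i|_\infty<1\}\times G,\qquad B_Q(z,w)=\phi_{1,G}(w)\prod_{l=1}^{d-1}\phi_0(Kz_l-i_l),
\]
where $\phi_{1,G}$ is $\phi_1$ with its argument rescaled to $G$. Distinct indices of the same parity differ by at least two in some coordinate, so the boxes are disjoint. The stated properties follow, with $c_d=2^{1-d}\int\phi_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By symmetry we may take $a=1$. Fix the sparse chain, let $m=|I|$, and put $I^+=I\cup\{\ell\}$.

\emph{Step 1: linked patterns.} For $t\in I$, let $K_t=\lceil n^{\kappa_t}\rceil$ and $k_t=K_t^{d_t}$. Sparsity gives $n/k_t\to0$. Let $\zeta_t$ be the function of Lemma \ref{lem:bumps} on $[0,1]^{d_t}$, with $K=K_t$ and its own signs. Write $\xi$ for the collection of all signs. Starting from $U_0=1$, define for $t<\ell$
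\[
(V_t,U_t)=
\begin{cases}
(0,\ U_{t-1}),&t\notin I,\\
(\zeta_t,\ U_{t-1}\zeta_t),&t\in I,\ u_t\ge v_t,\\
(U_{t-1}\zeta_t,\ \zeta_t),&t\in I,\ u_t<v_t .
\end{cases}
\]
Let $w_t$ be the last coordinate of $h_t$, and let $\chi(w)=1-2w$. For $\sigma\in\{-1,1\}$, put $V_\ell=\sigma U_{\ell-1}\chi(w_\ell)$.

All of these functions are bounded by one. By induction and the chain condition, for $t<\ell$ the derivatives of order $j$ are $O(n^{ju_t})$ for $U_t$ and $O(n^{jv_t})$ for $V_t$. For $V_\ell$ they are $O(n^{ju_{\ell-1}})$.

For a small constant $\delta\le1/4$, set
\[
\delta_t=\delta n^{-\alpha_tv_t}\quad(t<\ell),\qquad
\delta_\ell=\delta n^{-x+\sum_{t<\ell}\alpha_tv_t},\qquad
\bar\delta=\prod_{t\in I^+}\delta_t=\delta^{m+1}n^{-x}.
\]
Because the cost is at most $x$,
\begin{equation}\label{eq:amp}
\delta_\ell\le\delta n^{-\alpha_\ell u_{\ell-1}},\qquad
\prod_{i\in I^+,\ i>t}\delta_i\le\delta n^{-\beta_tu_t}\quad(1\le t<\ell).
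\end{equation}

\emph{Step 2: the laws.} Let $p_t=1+\delta_tV_t$ for $t\le\ell$. If $\ell\le T$, let $p_t=1$ for $\ell<t\le T$, and let $p_{T+1}=1+\delta\chi(w_\ell)\chi(y)$. Each $p_t$ is a conditional density, since its perturbation integrates to zero in $w_t$.

Take $\pi_0=1/2$, uniform source covariates, treatment by a fair coin, and target covariate density $\omega=p_1$. In arm $1$, use the transition densities $p_t$ and the validation probabilities $\rho_t=1/(2p_t)$. In arm $0$, use uniform surrogates and outcomes, with $\rho_t=1/2$. Call the resulting law $P_{\sigma,\xi}$. In both arms $\mu_t\equiv2^{-t-1}$, and $\psi_0(y)=y$.

For $t\in I$, we have $\int U_t\,ds_t=0$ and $U_tV_t=U_{t-1}\zeta_t^2$. Therefore
\[
\int U_tp_t\,ds_t=c_{d_t}\delta_tU_{t-1}.
\]
For inactive $t<\ell$, the same integral equals $U_{t-1}$. Backward induction gives, in arm $1$,
\begin{equation}\label{eq:g}
g_t(y,\cdot)=y+\sigma a_t\,U_t\,y(1-y)\prod_{i\in I^+,\ i>t}\delta_i\qquad(0\le t<\ell),
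\end{equation}
with constants $a_t\in(0,1]$ that do not depend on $n$, $\sigma$ or $\xi$. For $\ell\le t\le T$, we have $g_t(y,\cdot)=y+\delta\chi(w_\ell)y(1-y)$.

If $K\ge1$ and the derivatives of order $j$ of a function are $O(\eta K^j)$ for $0\le j\le\lceil\lambda\rceil$, then the function lies in $\cH^\lambda(C\eta K^\lambda)$. Apply this with the derivative bounds of Step 1 and with \eqref{eq:amp}. The functions $\omega-1$, $\rho_t-1/2$ and $g_t(y,\cdot)-y$ then lie in balls of the required indices and of radius $C\delta$. For small $\delta$, every $P_{\sigma,\xi}$ therefore belongs to $\cP$.

At $t=0$, \eqref{eq:g} reads
\[
\psi_1(y)=y+\sigma a_0\bar\delta\,y(1-y),
\]
which does not depend on $\xi$. Its derivative is at most two. So $q_1(\tau)$ lies at distance at least $a_0\bar\delta\tau(1-\tau)/2$ from $\tau$, on a side determined by $\sigma$. Each estimand thus takes one value for each $\sigma$, and the two values differ by at least $cn^{-x}$.

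\emph{Step 3: the likelihood.} Let $P^0$ be the law obtained by setting all $V_t$ to zero. Assign \emph{type} $1$ to target units. In arm $1$, assign type $t\in\{2,\dots,T\}$ to units with $M_{t-1}=1$ and $M_t=0$, and type $T+1$ to units with $M_T=1$.

A unit of type $t\in\{2,\dots,T\}$ has subdensity $\mu_{t-1}p_t(1-\rho_t)=\mu_{t-1}(p_t-1/2)$. Consequently, for a unit of type $t\in I^+$,
\[
\frac{dP_{\sigma,\xi}}{dP^0}=1+\delta_t'V_t(H_t),
\]
where $\delta_t'=2\delta_t$ for $2\le t\le T$ and $\delta_t'=\delta_t$ otherwise. In every case $\delta'_t\le1/2$. For all other units the ratio is one. Under $P^0$, the history $H_t$ of a unit of type $t\in I^+$ is uniform.

For $t\in I$, let $t^+$ be the first active layer $i>t$ with $u_i<v_i$, or $\ell$ if there is none. The pattern $\zeta_t$ is a factor of $V_t$ and of $V_{t^+}$, and of no other $V_i$. The edges $\{t,t^+\}$, for $t\in I$, form a tree $\mathcal T$ on $I^+$.

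The \emph{label} of a unit consists of its type and, for each factor $\zeta_i$ in its likelihood ratio, the box of layer $i$ that contains $H_i$, if there is one. For $t\in I^+$, the integral of $V_t$ over any label set of type $t$ is zero, as one sees by integrating over $w_t$ first. Labels therefore have the same distribution under every $P_{\sigma,\xi}$ as under $P^0$. Conditioning on them leaves the likelihood ratios unchanged.

\emph{Step 4: informative components.} Let $\mathbb M_\sigma$ be the mixture of $P_{\sigma,\xi}^{\otimes n}$ over independent uniform signs. Consider the units with types in $I^+$. Join two of them by a link of color $t$ when their labels share a box of layer $t$. Given the labels, distinct connected components involve disjoint sets of signs. They are therefore independent under $\mathbb M_\sigma$.

Consider a component with $j$ units. Its conditional likelihood ratio is
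\[
\mathcal L_\sigma=E_\xi\prod_{o}\{1+\delta'_{t(o)}V_{t(o)}(o)\}\ge2^{-j},
\]
where $o$ runs over the units of the component and $t(o)$ is the type of $o$.

Expand the product over subsets of units. A subset contributes to $\mathcal L_1-\mathcal L_{-1}$ only if it has an odd number of units of type $\ell$. Reversing all signs of layer $t$ preserves the prior. So a contributing subset must also have counts of equal parity for types $t$ and $t^+$. As $\mathcal T$ is connected, it has an odd number of units of \emph{every} type in $I^+$.

Call the component \emph{complete} if it contains all these types. An incomplete component has $\mathcal L_1=\mathcal L_{-1}$. For a complete one, every contributing term is at most $2^{m+1}\bar\delta$ in absolute value, so $|\mathcal L_1-\mathcal L_{-1}|\le C2^j\bar\delta$. Its conditional chi-square divergence is then at most $C8^j\bar\delta^2$. The chain rule gives
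\begin{equation}\label{eq:kl}
\operatorname{KL}(\mathbb M_1,\mathbb M_{-1})\le C\bar\delta^2\sum_{j\ge m+1}8^j\,E Z_j,
\end{equation}
where $Z_j$ is the number of complete components of size $j$.

\emph{Step 5: counting.} If $m=0$, all components are single units and the sum in \eqref{eq:kl} is at most $8n$. Let $m\ge1$ and $k_{\min}=\min_{t\in I}k_t$.

A spanning tree of a complete component uses every color. Indeed, removing the edge $\{t,t^+\}$ splits $\mathcal T$ into two classes of types, and only links of color $t$ can join these classes.

By Cayley's formula, there are at most $\binom nj j^{j-2}m^{j-1}\le(emn)^j$ colored trees on $j$ of the $n$ units. The label of a unit contains a given box of layer $t$ with probability at most $1/k_t$. Reveal the units of a fixed colored tree outward from a root. If the tree uses every color, all its links are present with probability at most $k_{\min}^{-(j-1-m)}\prod_{t\in I}k_t^{-1}$. Since $n/k_{\min}\to0$,
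\[
\sum_{j\ge m+1}8^jEZ_j\le\prod_{t\in I}k_t^{-1}\sum_{j\ge m+1}(8emn)^jk_{\min}^{-(j-1-m)}\le Cn\prod_{t\in I}\frac n{k_t}.
\]
The excess is at least $1-2x$, so $n\prod_{t\in I}(n/k_t)\le n^{2x}$. This also holds when $m=0$. Thus \eqref{eq:kl} is at most $C\delta^{2(m+1)}$, where $C$ does not depend on $\delta$.

Choose $\delta$ so that this is at most $1/2$. Pinsker's inequality then bounds the total variation distance between $\mathbb M_1$ and $\mathbb M_{-1}$ by $1/2$. The estimand is constant on the support of each prior, and its two values differ by at least $cn^{-x}$. Le Cam's two-point inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:g}]
Here $\mu_0=1$ and $p_1=\mu_1/\rho_1\in\cH^{\alpha_1}(C)$. The subdensity of $H_t$ on $\{D_{t-1}=1\}$ is still $\mu_{t-1}p_t$, so the proof of Theorem \ref{thm:upper} is unchanged. The mean is $\int_0^1\{1-g_0(y)\}\,dy$ and inherits the uniform bound.

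For the lower bound, take $\rho_t=1/(2p_t)$ for all $1\le t\le T$, so that $\mu_t\equiv2^{-t}$. Assign type $1$ to units with $M_1=0$. Their likelihood ratio is $1+2\delta_1V_1$, and the proof of Theorem \ref{thm:lower} applies with $\delta_1'=2\delta_1$. Any data recorded after a unit leaves the regime may be drawn from a fixed law. The two means differ by $a_0\bar\delta/3$.
\end{proof}

\end{document}
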